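# A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR A CLASS OF RESIDUAL VARIANCE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the central limit theorem of Liitiäinen, Corona and Xia for nearest neighbor estimators of residual variance, including the distribution-free constants in the asymptotic variance. The proof uses neither Poisson processes nor Stein's method, and it requires only an input density and a finite fourth moment of the output. The consistency of the associated confidence intervals follows under the same assumptions.

## 1. Introduction

For i.i.d. observations $\{X_i,Y_i\}_{i=1}^N$, the residual variance

$$\mathrm E[(Y_1-\mathrm E[Y_1|X_1])^2] \tag{1}$$

measures the part of the output that no function of the input can predict. It can be estimated by comparing outputs at neighboring inputs [4, 7, 17]. For a large class of such estimators, Liitiäinen, Corona and Xia [13, Theorem 2] established asymptotic normality. They also showed that the limiting variance is a combination of residual moments whose coefficients do not depend on the distribution of the data.

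Theirs is the only proof in this generality known to us. It proceeds through twelve lemmas and imports three substantial results: bounds on nearest neighbor distances [12], a law of large numbers for stabilizing functionals [14], and a normal approximation theorem obtained by Stein's method [3]. Related limit theorems for individual statistics outside the class appear in [4], for an arbitrary input density, and in [8].

The proof below needs none of the three. Its external inputs are the Lebesgue differentiation theorem, the method of moments and the classical central limit theorem. The savings come from three choices.

- We write the estimator as one quadratic form and compute its variance row by row. A row involves only the neighborhoods containing a single point, so no iterated neighborhoods arise.
- We rescale the sample around a point by the distance to its $(k+1)$-th neighbor, with $k$ fixed. What remains in the limit is $k$ uniform points in a ball, whatever the density. This gives the universal constants directly.
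- We work with bounded outputs and remove the bound by one inequality at the end. Normality then reduces to counting, and the continuity assumptions and moment estimates disappear.

Several ingredients are borrowed. From [13] we keep the plan of conditioning on the inputs, discarding remainders by the Efron–Stein inequality [5] (see also [6]), and joining two normal limits through characteristic functions. Cones are a standard tool for degree bounds [1, 18] and for locality [15]. The conditional independence of nearest neighbors is classical [11], as are distribution-free nearest neighbor limits and the use of Lebesgue points to obtain them [4, 9, 14]. The cumulant argument is that of Janson [10]. We prove each of these facts in the form required.

## 2. Estimators

### 2.1. Basic Definitions and Assumptions

Our only assumption on the data is the following.

**(A)** *The pairs $(X_i,Y_i)\in\mathbb R^n\times\mathbb R$ are i.i.d., $X_1$ has a Lebesgue density $p$, and $\mathrm E[Y_1^4]<\infty$.*

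This is implied by (A1)–(A2) of [13], which also require eight moments of $Y_1$, all moments of $X_1$, and Hölder-type continuity of the conditional moments. Put $m(x)=\mathrm E[Y_1|X_1=x]$, $r_i=Y_i-m(X_i)$ and

$$\sigma(x)^2=\mathrm E[r_1^2|X_1=x],\qquad V_4'(x)=\mathrm E[r_1^4|X_1=x]-\sigma(x)^4 .$$

We abbreviate $\sigma_i=\sigma(X_i)$. Given the inputs $\Xi_N=\{X_i\}_{i=1}^N$, the residuals $r_i$ are independent and centered.

All finite point sets below have distinct pairwise distances, as is almost surely true of the random ones. Let $N[i,j]$ index the $j$-th nearest neighbor of $X_i$ in $\Xi_N$, with $N[i,0]=i$. Fix $K\ge1$. The *star* centered at a point is the list formed by that point and its $K$ nearest neighbors, in order of distance. The star centered at $X_i$ thus has index set $\mathcal N_i=\{N[i,0],\dots,N[i,K]\}$.

Balls $B(x,\rho)$ are open, $B=B(0,1)$, and $I(\cdot)$ is an indicator. The letter $c$ denotes constants that depend only on $n$, the estimator, and the bounds on any quantities assumed bounded. Unless stated otherwise, limits are taken as $N\to\infty$.

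### 2.2. The Estimation Framework

The estimators of [13] are

$$S_N=\frac1N\sum_{i=1}^N q_i(Y),\qquad q_i(u)=\sum_{j,j'=0}^K W_{i,j,j'}\,u_{N[i,j]}\,u_{N[i,j']}, \tag{2}$$

where $W_{i,j,j'}=f_{j,j'}(X_{N[i,0]},\dots,X_{N[i,K]})$. The functions $f_{j,j'}$ are bounded, measurable, and unchanged when a map $x\mapsto sx+t$, with $s>0$ and $t\in\mathbb R^n$, is applied to all their arguments. (The shift is written as a scalar in Section 2.2 of [13]. We read translation invariance in the usual vector sense, as Equation (52) of that paper does.) Almost surely, for all $i$ and $j$,

$$\sum_{j'=0}^K W_{i,j',j'}=1,\qquad \sum_{j'=0}^K W_{i,j,j'}=\sum_{j'=0}^K W_{i,j',j}=0. \tag{3}$$

Replacing $f_{j,j'}$ by $(f_{j,j'}+f_{j',j})/2$ preserves $S_N$ and all these conditions, so we take the weights to be symmetric.

Let $M$ be the symmetric matrix with $\sum_i q_i(u)=u^TMu$, that is,

$$M_{a,a'}=\sum_{i=1}^N\sum_{j,j'=0}^K W_{i,j,j'}\,I(N[i,j]=a,\ N[i,j']=a'). \tag{4}$$

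We attach two numbers to each row:

$$\xi_1(X_a,\Xi_N)=2\sum_{a'\ne a}M_{a,a'}^2,\qquad \xi_2(X_a,\Xi_N)=M_{a,a}^2 .$$

The same formulas define $\xi_s(x,\mathcal X)$ for any finite set $\mathcal X\ni x$ with more than $K$ points. Each $\xi_s(x,\mathcal X)$ is determined by the stars that contain $x$ and is invariant under translation and scaling.

### 2.3. Asymptotic Distribution and Variance

Let $\mathcal U_k$ consist of the origin and $k$ independent uniform points in $B$. Lemma 4 will show that the limits

$$A_s=\lim_{k\to\infty}\mathrm E[\xi_s(0,\mathcal U_k)],\qquad s=1,2, \tag{5}$$

exist. By construction, they depend only on $n$ and the estimator. Set

$$v=A_1\mathrm E[\sigma(X_1)^4]+A_2\mathrm E[V_4'(X_1)],\qquad w=\mathrm{Var}[\sigma(X_1)^2].$$

The main result contains Theorems 1 and 2 of [13].

**Theorem 1.** *Under Assumption (A), $\mathrm E[S_N]\to\mathrm E[\sigma(X_1)^2]$ and*

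$$N\,\mathrm{Var}[\mathrm E[S_N|\Xi_N]]\to w, \tag{6}$$

$$N\,\mathrm{Var}[S_N|\Xi_N]\to v\quad\text{in mean}, \tag{7}$$

$$\sqrt N(S_N-\mathrm E[S_N])\to \mathrm N(0,v+w)\quad\text{in distribution}. \tag{8}$$

Here $\mathrm N(0,0)$ is the point mass at zero.

## 3. Confidence Intervals

The same tools justify the variance estimates proposed in [13]. Nothing in this section is needed for Theorem 1. Define

$$b_i^{(1)}=2\sum_{j\ne j'}W_{i,j,j'}M_{N[i,j],N[i,j']},\qquad b_i^{(2)}=\sum_jW_{i,j,j}M_{N[i,j],N[i,j]} .$$

These are the sums of the coefficients (21) and (22) of [13], which should be evaluated with the symmetrized weights. Let $i^*$ index the point nearest to $X_{N[i,2]}$ among those with indices outside $\{i,N[i,1],N[i,2]\}$, and put

$$\hat V_{2,i}^2=\tfrac14(Y_{N[i,1]}-Y_i)^2(Y_{i^*}-Y_{N[i,2]})^2,\qquad \hat V_{4,i}'=\prod_{j=1}^4(Y_{N[i,j]}-Y_i)-\hat V_{2,i}^2,$$

$$Q_N=\frac1N\sum_{i=1}^N\big(b_i^{(1)}\sigma_i^4+b_i^{(2)}V_4'(X_i)\big),\qquad \hat Q_N=\frac1N\sum_{i=1}^N\big(b_i^{(1)}\hat V_{2,i}^2+b_i^{(2)}\hat V_{4,i}'\big).$$

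The next statement corresponds to Theorems 3 and 4 of [13].

**Theorem 2.** *Under Assumption (A), the following limits hold in mean:*

$$Q_N\to v,\qquad \hat Q_N\to v,\qquad \hat w_N:=\frac1N\sum_{i=1}^N\hat V_{2,i}^2-S_N^2\to w .$$

When $v+w>0$, using $(\hat Q_N+\hat w_N)/N$ as the variance of $S_N$ therefore gives asymptotically exact confidence intervals for $\mathrm E[S_N]$. They are also valid for (1) whenever the bias is $o(N^{-1/2})$.

## 4. Auxiliary Results

Assumption (A) is in force from here on.

### 4.1. Nearest Neighbors

By compactness of the unit sphere, we can cover $\mathbb R^n\setminus\{0\}$ by nonempty open cones $C_1,\dots,C_\gamma$ such that any two vectors in one cone form an angle below $\pi/3$. For two such vectors with $\|u\|\le\|u'\|$,

$$\|u'-u\|^2<\|u'\|^2+\|u\|^2-\|u\|\|u'\|\le\|u'\|^2. \tag{9}$$

**Lemma 1.** *Let $\mathcal X$ be a finite set with more than $K$ points, and let $x\in\mathcal X$.*

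*(a) At most $D=\gamma K+1$ stars contain $x$.*

*(b) If each cone $x+C_l$ contains at least $K$ points of $\mathcal X\cap B(x,\rho)$, then the stars containing $x$ are the same in $\mathcal X$ and in $\mathcal X\cap B(x,3\rho)$.*

*Proof.* Suppose that the star centered at $y\in x+C_l$ contains $x$. By (9), every point of $x+C_l$ that is closer to $x$ than $y$ is must be closer to $y$ than $x$ is. Hence $y$ is among the $K$ points of $\mathcal X\cap(x+C_l)$ nearest to $x$. This proves (a).

Under the hypothesis of (b), it also shows that in either set, every star containing $x$ has its center in $B(x,\rho)$. A point of $\mathcal X\cap B(x,\rho)$ has at least $K$ other points of that ball within distance $2\rho$, whereas all points outside $B(x,3\rho)$ are farther away. Its star is therefore the same in both sets. □

Part (a) holds for every value of $K$. Together with (4), it gives

$$\sum_{a'}|M_{a,a'}|\le c,\qquad 0\le\xi_s\le c. \tag{10}$$

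We next describe the sample as seen from one of its points. For fixed $k\ge1$, let

$$R=\|X_{N[1,k+1]}-X_1\|,\qquad \mathcal V_{N,k}=\{(X_{N[1,j]}-X_1)/R:\ 0\le j\le k\}.$$

The second limit below is a form of Stone's lemma [18].

**Lemma 2.** *For bounded measurable functions $F$ and $g$,*

$$\mathrm E[F(\mathcal V_{N,k})g(X_1)]\to\mathrm E[F(\mathcal U_k)]\,\mathrm E[g(X_1)],\qquad \mathrm E\sum_{j=1}^k|g(X_{N[1,j]})-g(X_1)|\to0 .$$

*Proof.* The Lebesgue differentiation theorem [16, Theorem 7.7] states that a locally integrable function $\phi$ satisfies $\int_B|\phi(x+\rho u)-\phi(x)|\,du\to0$ as $\rho\to0$, for almost every $x$. By dominated convergence, it suffices to argue conditionally on $X_1=x$, where $p(x)>0$ and this property holds for both $p$ and $g$. The probability density

$$p_\rho(u)=\frac{p(x+\rho u)}{\int_Bp(x+\rho z)\,dz},\qquad u\in B,$$

then has $L^1$ distance $\delta(\rho)$ from the uniform density, with $\delta(\rho)\to0$ as $\rho\to0$. Every ball around $x$ has positive probability, so $R\to0$ almost surely.

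Condition further on the unordered index set $J$ of the $k$ nearest neighbors and on all inputs with indices outside $J$. These determine $R$, and the only constraint on the inputs indexed by $J$ is that each lies in $B(x,R)$. After rescaling, they are therefore independent with density $p_R$.

Consequently, the conditional mean of $F(\mathcal V_{N,k})$ is within $k\|F\|_\infty\delta(R)$ of $\mathrm E[F(\mathcal U_k)]$. The conditional mean of the sum in the second claim is

$$k\int_B|g(x+Ru)-g(x)|\,p_R(u)\,du\le ck\int_B|g(x+Ru)-g(x)|\,du+ck\,\delta(R).$$

Both errors are bounded and tend to zero almost surely, so their expectations tend to zero. □

In particular, for bounded measurable $g$ the identically distributed variables

$$\Delta_i(g)=\sum_{j=1}^{K+1}|g(X_{N[i,j]})-g(X_i)|\quad\text{satisfy}\quad\mathrm E[\Delta_1(g)^2]\le c\,\mathrm E[\Delta_1(g)]\to0. \tag{11}$$

We include the $(K+1)$-th neighbor because it enters the star when a closer neighbor is deleted.

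### 4.2. Results for Local Random Variables

For a statistic $H$, let $H^{(a)}$ be its value on the sample with observation $a$ deleted. If these variables are square integrable, the Efron–Stein inequality reads

$$\mathrm{Var}[H]\le\sum_{a=1}^N\mathrm E[(H-H^{(a)})^2]. \tag{12}$$

To verify it, let $\mathrm E_a$ denote conditional expectation given the first $a$ observations. Then $\mathrm{Var}[H]=\sum_a\|(\mathrm E_a-\mathrm E_{a-1})H\|_2^2$, and $\mathrm E_a-\mathrm E_{a-1}$ is an orthogonal projection that annihilates $H^{(a)}$.

**Lemma 3.** *Let $N\ge K+2$, and let $h_i$ be a fixed measurable function of the observations $(X_{N[i,j]},Y_{N[i,j]})_{j=0}^K$. If $|h_i|\le G_i$ and $|h_i^{(a)}|\le G_i$ for all $a\ne i$, where the $G_i$ are square integrable, then*

$$\mathrm{Var}\Big[\sum_ih_i\Big]\le 4D(K+1)\sum_i\mathrm E[G_i^2].$$

*Proof.* Put $H=\sum_ih_i$. Deleting observation $a$ changes or removes only the terms with $a\in\mathcal N_i$, and there are at most $D$ of them. By the Cauchy–Schwarz inequality,

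$$\sum_a(H-H^{(a)})^2\le4D\sum_a\sum_{i:\,a\in\mathcal N_i}G_i^2=4D(K+1)\sum_iG_i^2 .$$

Now apply (12). □

### 4.3. Asymptotic Variance of the Quadratic Form

The following lemma is the source of the universal constants.

**Lemma 4.** *The limits (5) exist. For $s=1,2$ and bounded measurable $g$,*

$$\frac1N\sum_{a=1}^N\xi_s(X_a,\Xi_N)g(X_a)\to A_s\mathrm E[g(X_1)]\quad\text{in mean}.$$

*Proof.* Denote the sum by $H$. Deleting a point affects at most $D$ stars, each of which either disappears or exchanges that point for one new point. Thus at most $D(K+2)$ terms of $H$ change. By (10) and (12), $\mathrm{Var}[H/N]\le c/N$. It remains to find the limit of $\mathrm E[H/N]=\mathrm E[\xi_s(X_1,\Xi_N)g(X_1)]$.

Call a finite set *bad* if it has fewer than $K$ points in one of the sets $C_l\cap B(0,1/3)$. These sets have positive volume, so $\epsilon_k=P(\mathcal U_k\text{ is bad})\to0$ as $k\to\infty$.

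Fix $k\ge K$. Unless $\mathcal V_{N,k}$ is bad, Lemma 1(b) with $\rho=R/3$ and the invariance of $\xi_s$ give $\xi_s(X_1,\Xi_N)=\xi_s(0,\mathcal V_{N,k})$. Apply Lemma 2 to $F=\xi_s(0,\cdot)$ and to the indicator of being bad. With $\alpha_k=\mathrm E[\xi_s(0,\mathcal U_k)]$, we obtain

$$\limsup_{N\to\infty}\big|\mathrm E[\xi_s(X_1,\Xi_N)g(X_1)]-\alpha_k\mathrm E[g(X_1)]\big|\le c\,\epsilon_k, \tag{13}$$

where $c$ does not depend on $k$. The case $g=1$ yields $|\alpha_k-\alpha_l|\le c(\epsilon_k+\epsilon_l)$, so $\alpha_k$ converges. Letting $k\to\infty$ in (13) completes the proof. □

**Lemma 5.** *If $Y_1$ is bounded, then $N^{-1}\mathrm{Var}[r^TMr\,|\,\Xi_N]\to v$ in mean.*

*Proof.* Given $\Xi_N$, the variables $r_a^2$ and $r_ar_{a'}$ $(a<a')$ are pairwise uncorrelated. Hence

$$\mathrm{Var}[r^TMr\,|\,\Xi_N]=2\sum_{a\ne a'}M_{a,a'}^2\sigma_a^2\sigma_{a'}^2+\sum_aM_{a,a}^2V_4'(X_a).$$

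The entry $M_{a,a'}$ is bounded, and it vanishes unless $a$ and $a'$ lie in a common star. Replacing $\sigma_{a'}^2$ by $\sigma_a^2$ therefore causes an error of at most $c\sum_i\Delta_i(\sigma^2)$, which has mean $o(N)$ by (11). After this replacement, Lemma 4 applies with $g=\sigma^4$ and $g=V_4'$. □

## 5. Proofs

### 5.1. Proof of Theorem 1

Write $T_N=\sqrt N(S_N-\mathrm E[S_N])$. The claims (6)–(8) are equivalent to

$$\|\mathrm E[T_N|\Xi_N]\|_2\to\sqrt w,\qquad \big\|\mathrm{Var}[T_N|\Xi_N]^{1/2}-\sqrt v\,\big\|_2\to0,\qquad \mathrm E[e^{\mathrm itT_N}]\to e^{-(v+w)t^2/2} \tag{14}$$

for all real $t$. As functions of $T_N\in L^2$, the three left sides are Lipschitz with constants $1$, $1$ and $|t|$. For the second, this is the triangle inequality for conditional standard deviations. We may therefore prove (14) by approximating $T_N$ in $L^2$. In the first two steps, $Y_1$ is assumed bounded.

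**Step 1: decomposition.** By the first identity in (3), $q_i(Y)=\eta_i+\sigma_i^2+h_i$, where

$$\eta_i=q_i(r)-\sum_jW_{i,j,j}\sigma_{N[i,j]}^2,\qquad h_i=q_i(Y)-q_i(r)+\sum_jW_{i,j,j}(\sigma_{N[i,j]}^2-\sigma_i^2).$$

Note that $\mathrm E[\eta_i|\Xi_N]=0$. By the other identities in (3), $q_i(Y)$ is unchanged when $m(X_i)$ is subtracted from every coordinate of $Y$. Coordinate $a$ then differs from $r_a$ by $m(X_a)-m(X_i)$, so

$$|h_i|\le c\,\Delta_i(m)+c\,\Delta_i(\sigma^2).$$

The same bound holds for every $h_i^{(a)}$ with $a\ne i$. By (11) and Lemma 3, $\mathrm E[h_1]\to0$ and $\mathrm{Var}[\sum_ih_i]=o(N)$. Thus $\mathrm E[S_N]\to\mathrm E[\sigma_1^2]$ and $\|T_N-Z_N-Z_N'\|_2\to0$, where

$$Z_N=\frac1{\sqrt N}\sum_i\eta_i,\qquad Z_N'=\frac1{\sqrt N}\sum_i(\sigma_i^2-\mathrm E[\sigma_1^2]).$$

The conditional mean of $Z_N+Z_N'$ is $Z_N'$, which has norm $\sqrt w$. Its conditional variance is $\mathrm{Var}[Z_N|\Xi_N]$, which tends to $v$ in mean by Lemma 5. This proves the first two limits in (14).

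**Step 2: normality.** The joint cumulant of bounded variables $\zeta_1,\dots,\zeta_l$ is the derivative $\partial_{t_1}\cdots\partial_{t_l}\log\mathrm E[\exp\sum_jt_j\zeta_j]$ at $t=0$. It is multilinear and is a fixed polynomial in the mixed moments. It vanishes if the variables split into two independent nonempty groups, because the logarithm then splits into a sum.

Condition on $\Xi_N$, and call $i$ and $i'$ adjacent if $\mathcal N_i\cap\mathcal N_{i'}\ne\emptyset$. Each index is adjacent to at most $D(K+1)$ indices. The variable $\eta_i$ is bounded and depends only on the outputs indexed by $\mathcal N_i$. Hence the joint cumulant of $\eta_{i_1},\dots,\eta_{i_l}$ vanishes unless $\{i_1,\dots,i_l\}$ is connected. For fixed $l$ there are $O(N)$ such tuples, since every entry is within $l$ steps of $i_1$. The $l$-th conditional cumulant of $Z_N$ is therefore $O(N^{1-l/2})$, with a deterministic constant, and it tends to zero for $l\ge3$.

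The first conditional cumulant is zero. Every subsequence has a further subsequence along which the second tends to $v$ almost surely, and along which all conditional moments of $Z_N$ therefore tend to those of $\mathrm N(0,v)$. Convergence of all moments to those of a normal law implies convergence in distribution [2, Theorem 30.2]. By bounded convergence, it follows that

$$\mathrm E[e^{\mathrm itZ_N}|\Xi_N]\to e^{-vt^2/2}\quad\text{in mean}$$

along the full sequence. The classical central limit theorem for $Z_N'$ now gives

$$\mathrm E[e^{\mathrm it(Z_N+Z_N')}]=\mathrm E\big[\mathrm E[e^{\mathrm itZ_N}|\Xi_N]\,e^{\mathrm itZ_N'}\big]\to e^{-(v+w)t^2/2}.$$

This proves the theorem for bounded outputs.

**Step 3: removing the bound.** Let $Y_a^L=Y_aI(|Y_a|\le L)$, and mark quantities computed from these outputs by $L$. Considering the factor of largest modulus shows that

$$\Big|\prod_{j=1}^dY_{a_j}-\prod_{j=1}^dY_{a_j}^L\Big|\le\sum_{j=1}^d|Y_{a_j}|^dI(|Y_{a_j}|>L). \tag{15}$$

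By the case $d=2$, Lemma 3 applies to $q_i(Y)-q_i(Y^L)$ with

$$G_i=c\sum_{j=0}^{K+1}Y_{N[i,j]}^2\,I(|Y_{N[i,j]}|>L).$$

Lemma 1(a), with $K+1$ in place of $K$, gives $\sum_iG_i^2\le c\sum_aY_a^4I(|Y_a|>L)$. Using Lemma 3 for the first term below and Jensen's inequality for the second, we get

$$\|T_N-T_N^L\|_2^2+\big|\mathrm E[S_N]-\mathrm E[S_N^L]\big|^2\le c\,\mathrm E[Y_1^4I(|Y_1|>L)], \tag{16}$$

with $c$ independent of $N$ and $L$.

As $L\to\infty$, the right side tends to zero. Conditional expectation is a contraction on $L^1$, $L^2$ and $L^4$, so we also have $r_1^L\to r_1$ in $L^4$, $\sigma_L(X_1)^2\to\sigma(X_1)^2$ in $L^2$, and $V_{4,L}'(X_1)\to V_4'(X_1)$ in $L^1$. The constants $A_1,A_2$ do not depend on $L$, and hence $v_L\to v$ and $w_L\to w$. Letting first $N\to\infty$ and then $L\to\infty$, we obtain (14) and the limit of $\mathrm E[S_N]$ from (16) and the bounded case. □

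### 5.2. Proof of Theorem 2

Let $g$ be bounded. Expanding one factor of each $M_{a,a'}^2$ by (4) gives

$$\Big|\sum_a\xi_s(X_a,\Xi_N)g(X_a)-\sum_ib_i^{(s)}g(X_i)\Big|\le c\sum_i\Delta_i(g).$$

By (11) and Lemma 4, $N^{-1}\sum_ib_i^{(s)}g(X_i)\to A_s\mathrm E[g(X_1)]$ in mean. Since $|b_i^{(s)}|\le c$, this extends by truncation to every $g$ with $\mathrm E|g(X_1)|<\infty$. Hence $Q_N\to v$ in mean.

Theorem 1 gives $S_N\to\mathrm E[\sigma_1^2]$ in $L^2$, so $S_N^2\to\mathrm E[\sigma_1^2]^2$ in mean. The law of large numbers gives $N^{-1}\sum_i\sigma_i^4\to\mathrm E[\sigma_1^4]$ in mean. Both remaining claims thus follow from

$$\frac1N\sum_ib_i\big(\hat V_i-V(X_i)\big)\to0\quad\text{in mean}, \tag{17}$$

where the $b_i$ are uniformly bounded functions of the inputs and $(\hat V_i,V)$ is either $(\hat V_{2,i}^2,\sigma^4)$ or $(\hat V_{4,i}',V_4')$.

The variable $\hat V_i$ is a homogeneous quartic in differences of the outputs indexed by $J_i=\{N[i,0],\dots,N[i,4],i^*\}$. The index $i^*$ is one of the three nearest neighbors of $N[i,2]$. By Lemma 1(a), each index therefore lies in at most $c$ of the sets $J_i$, and for bounded $g$,

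$$\sum_i\sum_{a\in J_i}|g(X_a)-g(X_i)|\le c\sum_i\sum_{j=1}^4|g(X_{N[i,j]})-g(X_i)|. \tag{18}$$

The right side has mean $o(N)$ by Lemma 2.

By (15) with $d=4$, truncating the outputs changes the average in (17) by at most

$$c\,\mathrm E[Y_1^4I(|Y_1|>L)]+c\,\mathrm E|V_L(X_1)-V(X_1)|$$

in mean. This bound is independent of $N$ and tends to zero as $L\to\infty$, so we may assume that $Y_1$ is bounded.

Given $\Xi_N$, the variables $\hat V_i$ and $\hat V_{i'}$ are independent unless $J_i$ meets $J_{i'}$. The average in (17) thus has conditional variance at most $c/N$. To compute its conditional mean, we replace outputs by residuals, at a cost that tends to zero in mean by (18) with $g=m$. The two products defining the estimates then have conditional means

$$\tfrac14(\sigma_i^2+\sigma_{N[i,1]}^2)(\sigma_{N[i,2]}^2+\sigma_{i^*}^2)\qquad\text{and}\qquad\mathrm E[r_i^4|X_i].$$

By (18) with $g=\sigma^2$, the first may be replaced by $\sigma_i^4$. This proves (17). □
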